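# Adaptive Regret by Carrying Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hazan and Seshadhri showed that any low regret algorithm can be converted into one with low regret on every interval of time, using only logarithmically many copies of it at once. We give a short, self-contained proof of this theorem. The copies are arranged like the digits of a counter, and a discarded copy carries its weight over to the copy that replaces it. The total weight in round $t$ is then exactly $t$, and the theorem follows by tracing one weight through the interval.

A single lemma handles the slow and the fast reduction, exp-concave and convex losses, and the variant that makes one prediction per round. It also saves a factor of at least $\log T$ in the additive terms of the fast reductions.

## 1 Introduction

An online algorithm with low regret does well over the whole game, but it may do badly over a long part of it. An investor who has spent years learning one market, for example, may need years to unlearn it after the market turns.

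Hazan and Seshadhri [HS07] introduced adaptive regret to rule out this behavior, and gave two reductions that achieve it. The first, FLH1, starts a new copy of a given algorithm in every round and averages the copies with multiplicative weights. The second, FLH2, keeps only $O(\log T)$ copies. Its analysis is a further layer on top of the analysis of FLH1.

In this paper we remove that layer. If the weight of a discarded copy is handed on, the fast reduction has the same short proof as the slow one.

### 1.1 Our Results

In each round $t=1,\dots,T$, where $T\ge2$, the player picks a point $x_t$ in a convex set $K\subseteq\mathbb R^n$, then sees a function $f_t:K\to\mathbb R$ and pays $f_t(x_t)$. The functions are arbitrary and fixed in advance. We write $\log$ for $\log_2$.

**Definition 1** ([HS07])**.** *The adaptive regret of the player is*
$$\max_{[r,s]\subseteq[T]}\ \sup_{x\in K}\ \sum_{t=r}^s\big(f_t(x_t)-f_t(x)\big).$$

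We are given a base algorithm. The *expert* $E^i$ is a copy of it started in round $i$, and $x_t^i$ is its prediction in round $t$. As in [HS07], the base algorithm has *regret* $R(T)\ge0$ if
$$\sum_{t=i}^s\big(f_t(x_t^i)-f_t(x)\big)\le R(T)\qquad\text{for all } i\le s\le T \text{ and } x\in K.$$
One round of an expert, including handling its prediction and evaluating its loss, takes time $V$. Running times are per round, and real arithmetic has unit cost.

A function $f$ is *$\alpha$-exp-concave* if $e^{-\alpha f}$ is concave. The algorithm CARRY is defined in Section 3.

**Theorem 2.** *For $\alpha$-exp-concave losses, the following bounds hold.*

| | Algorithm | Running time | Adaptive regret at most |
|---|---|---|---|
| (a) | FLH1 | $O(VT)$ | $R(T)+\alpha^{-1}\ln T$ |
| (b) | CARRY(4) | $O(V\log T)$ | $R(T)\log T+\alpha^{-1}\ln T$ |
| (c) | FLH2 | $O(V\log T)$ | $\big(R(T)+\alpha^{-1}\ln T\big)\log T$ |

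Parts (a) and (c) are the main theorem of [HS07], their Theorem 2, with explicit constants. Part (b) gives a better guarantee than (c). We include (c) so that the original algorithm is covered too.

The companion theorem for convex losses has an extra clause on amortized time. In [HS07, Section 5] this clause is obtained for base algorithms of follow-the-leader type, and we make the same assumption. Call the base algorithm *FTL-like* if an expert can record a loss function in $O(1)$ amortized time, and spends time $V$ only when asked for $x_t^i$. The answer must not depend on which earlier predictions were requested.

**Theorem 3.** *For convex losses with values in $[0,M]$, Theorem 2 holds with $M\sqrt{2T\ln T}$ in place of $\alpha^{-1}\ln T$.*

*If the base algorithm is FTL-like, there is also a randomized algorithm with amortized running time $V+O(\log T)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$ its adaptive regret is at most*
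$$R(T)\log T+12M\sqrt T\log(T/\delta).$$

This contains Theorem 3 of [HS07], where the additive term for the fast algorithms is $O(M\sqrt T\log^2T)$.

### 1.2 Techniques

One unit of weight enters the pool of experts in each round, and no weight ever leaves. To bound the regret on $[r,s]$, we follow the weight given to $E^r$ as it passes from expert to expert.

This weight grows exponentially in the player's regret against its holders. It cannot exceed $T$, so that regret is logarithmic. The weight changes hands only in a round whose number has more trailing zeros than the index of the current holder, so there are few holders. Each holder receives the weight at birth, so its own regret bound applies.

### 1.3 Relation to previous work

The proof in [HS07] derives a per-round inequality for the logarithms of the weights, estimates the loss caused by adding an expert, and telescopes. It then rechecks the estimate under pruning, proves a covering property of a streaming construction, and inducts on the length of the interval. See [Haz19] for a textbook account. Of these steps, we keep only Jensen's inequality and the count of live experts.

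For the unpruned algorithm, a short proof through sleeping experts is known [FSSW97, CV09, AKCV16]. Our proof of Theorem 2(a) is essentially that argument. Fast algorithms are usually obtained by adding a geometric covering lemma [DGS15] and applying the weight bound separately on each piece of the cover. A recent example is [WZZ26].

Our schedule for discarding experts is the base-$K$ schedule of Zhang, Yang, Jin and Zhou [ZYJZ18], who already use it to treat both reductions together. They import the weight estimate of Hazan and Seshadhri and pay for it once per piece.

Moving the weight of an expiring expert to a new one is also known. It occurs in the reduced transition diagrams of Willems and Krom [WK97] and of György, Linder and Lugosi [GLL12], and in [GG21]. Our algorithm can be read as such a diagram with switching probability $1/t$. To our knowledge, those analyses also pay a logarithmic term for each piece.

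Our contribution is thus the analysis: with this transfer rule, the sleeping experts argument runs straight through all the hand-overs. Section 5 follows [HS07] in using bandit sampling [ACFS02] to save time. Its damped update and exponential moment bound are in the spirit of implicit exploration [Neu15]. Our proofs of Theorems 2 and 3 use no result from these papers.

## 2 Applications

**Portfolio management.** For a positive vector $\rho_t$ of price relatives, the loss $-\ln(\rho_t\cdot x)$ is 1-exp-concave on the simplex. The universal portfolio on $n$ assets has regret at most $(n-1)\ln(T+1)$ [CO96]. Theorem 2(a) turns this into adaptive regret at most $n\ln(T+1)$.

**Online shortest paths.** The perturbed leader algorithm [KV05] stores cumulative edge weights, and computes a shortest path only when asked to predict. With it as the base algorithm, the method of Section 5 makes one shortest path computation per round. Randomized base algorithms such as this one are covered by the remark at the end of that section.

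## 3 The carry step

Fix an integer $b\ge2$. The *rank* of a positive integer is its number of trailing zeros in base $b$. The integers $1,\dots,T$ have $d=\lfloor\log_bT\rfloor+1$ different ranks.

> **Algorithm 1** CARRY($b$), with learning rate $\eta>0$
>
> Start with an empty pool. For $t=1,\dots,T$:
>
> 1. *Carry.* Remove every expert $E^i$ with $\operatorname{rank}(i)<\operatorname{rank}(t)$. Add $E^t$, with weight equal to $1$ plus the total weight removed. Let $S_t$ be the set of indices now in the pool, and let $p_t$ be the distribution on $S_t$ proportional to the weights.
> 2. *Play* $x_t=\sum_{i\in S_t}p_t(i)\,x_t^i$. Pass $f_t$ to the experts and set $a_t(i)=e^{-\eta f_t(x_t^i)}$.
> 3. *Update.* Multiply the weight of each $E^i$ by $a_t(i)/Z_t$, where $Z_t=\sum_{j\in S_t}p_t(j)\,a_t(j)$.

Fix an interval $[r,s]$. We define the *holder* $i_t\in S_t$ for each $t\in[r,s]$ by following the weight of $E^r$. Set $i_r=r$. For $t>r$, set $i_t=t$ if the previous holder is removed in round $t$, and $i_t=i_{t-1}$ otherwise. The holders do not depend on the losses or the weights.

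**Lemma 4.** *Whatever positive numbers $a_t(i)$ are used in step 3, we have $|S_t|\le(b-1)d$,*
$$\prod_{t=r}^s\frac{a_t(i_t)}{Z_t}\le T,\tag{1}$$
*and, for every $x\in K$,*
$$\sum_{t=r}^s\big(f_t(x_t^{i_t})-f_t(x)\big)\le d\,R(T).\tag{2}$$

*Proof.* Step 1 raises the total weight by one and step 3 preserves it, so the total in round $t$ is $t$. The holder's weight starts at $1$ or more, is multiplied by $a_t(i_t)/Z_t$ in round $t$, and does not decrease when the holder changes. It ends at most $s\le T$. This proves (1).

Every change of holder raises the rank. Hence $[r,s]$ splits into at most $d$ blocks with a constant holder, and each block is an initial segment of its holder's run. This proves (2).

An expert of rank $k$ does not survive a round divisible by $b^{k+1}$. The indices of rank $k$ in $S_t$ are therefore multiples of $b^k$ lying strictly between two consecutive multiples of $b^{k+1}$. There are at most $b-1$ of these. □

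We use two values of $b$.

- For $b=T+1$ we have $d=1$, and no expert is removed. The new expert gets probability $1/t$ and the other probabilities are scaled by $1-1/t$. This is exactly FLH1, and it takes time $O(VT)$.
- For $b=4$ we have $d=\lfloor\frac12\log T\rfloor+1\le\log T$. So $|S_t|\le3\log T$, and the time is $O(V\log T)$.

### 3.1 Exp-concave loss functions

*Proof.* (Theorem 2(a), (b)) Take $\eta=\alpha$. Jensen's inequality gives $Z_t\le e^{-\alpha f_t(x_t)}$, so the logarithm of (1) yields
$$\sum_{t=r}^s\big(f_t(x_t)-f_t(x_t^{i_t})\big)\le\frac{\ln T}{\alpha}.$$
Now add (2). □

### 3.2 General convex loss functions

*Proof.* (Theorem 3 for FLH1 and CARRY(4)) By convexity and the inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$,
$$\ln Z_t\le Z_t-1\le-\eta f_t(x_t)+\eta^2M^2/2.$$
With $\eta=M^{-1}\sqrt{2\ln T/T}$, the logarithm of (1) yields
$$\sum_{t=r}^s\big(f_t(x_t)-f_t(x_t^{i_t})\big)\le\frac{\ln T}{\eta}+\frac{\eta M^2T}{2}=M\sqrt{2T\ln T}.$$
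Now add (2). □

## 4 Pruning without carrying

Both tradeoffs of [HS07] are now established. This section only checks the bound for their particular algorithm FLH2.

FLH2 plays and updates as FLH1 does. If $i$ is an odd multiple of $2^k$, it keeps $E^i$ through round $i+2^{k+2}+1$. After adding each new expert, it deletes the expired ones and renormalizes the probabilities. Odd multiples of $2^k$ are $2^{k+1}$ apart, so at most three are present for each $k$, and the time is $O(V\log T)$.

*Proof.* (Theorems 2 and 3 for FLH2) Call $t\,p_t(i)$ the weight of $E^i$ in round $t$. Renormalizing only increases the remaining weights. So an expert's weight starts at $1$ or more, is multiplied by at least $a_t(i)/Z_t$ in each round, and never exceeds $T$. Hence $\prod_t a_t(i)/Z_t\le T$ over any initial segment of the life of $E^i$.

In CARRY(4), an odd multiple of $2^k$ lives for at most $4^{\lfloor k/2\rfloor+1}\le2^{k+2}$ rounds, so it lives at least as long in FLH2. We may therefore use the holders and blocks of CARRY(4). Inequality (2) is unchanged, and multiplying over the blocks gives (1) with $T^d$ in place of $T$. The additive terms in Sections 3.1 and 3.2 grow by a factor of at most $d\le\log T$. □

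## 5 Incorporating sampling

It remains to prove the last part of Theorem 3. Lemma 4 allows any positive factors $a_t(i)$, so we choose factors that need only one expert's prediction.

> **Algorithm 2** Sampled CARRY
>
> Run CARRY(4) with $\eta=1/(M\sqrt T)$, replacing step 2 by the following.
>
> 2′. Draw $J$ from $p_t$ and play $x_t=x_t^J$. Let every expert record $f_t$. Set
> $$a_t(J)=\frac{p_t(J)}{p_t(J)+\eta f_t(x_t)},\qquad a_t(i)=1\quad\text{for } i\ne J.$$

A round costs one prediction and $O(1)$ amortized work per expert, for a total of $V+O(\log T)$. The regret bound comes from the following claim.

**Claim 5.** *Fix $i\in S_t$. Conditioned on the draws before round $t$, the variable*
$$\xi_t(i)=e^{\eta\left(f_t(x_t)-f_t(x_t^i)\right)}\,\frac{Z_t}{a_t(i)}$$
*has expectation at most $1+3|S_t|/T$.*

*Proof.* Write $q=p_t(J)$, $z=\eta f_t(x_t)$ and $y=\eta f_t(x_t^i)$, so that $y,z\in[0,1/\sqrt T]$. Then
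$$Z_t=1-q+\frac{q^2}{q+z}=1-z+\frac{z^2a_t(J)}{q}.$$
Since $e^z(1-z)\le1$, $e^zz^2\le3/T$ and $a_t(J)\le a_t(i)$, we get
$$\xi_t(i)\le\frac{e^{-y}}{a_t(i)}+\frac{3}{Tq}.$$
Finally, $\mathbb E[1/a_t(i)]=1+y\le e^y$ and $\mathbb E[1/q]=|S_t|$. □

*Proof.* (Theorem 3, last part) Fix $[r,s]$ and let $D=\sum_{t=r}^s\big(f_t(x_t)-f_t(x_t^{i_t})\big)$. By (1),
$$e^{\eta D}=\prod_{t=r}^s\xi_t(i_t)\,\frac{a_t(i_t)}{Z_t}\le T\prod_{t=r}^s\xi_t(i_t).$$
The holders are not random and $|S_t|\le3\log T$. Applying Claim 5 round by round therefore gives $\mathbb E[e^{\eta D}]\le Te^{9\log T}$.

By Markov's inequality and a union bound over at most $T^2$ intervals, with probability at least $1-\delta$ every interval satisfies
$$D\le M\sqrt T\,\big(9\log T+\ln(T^3/\delta)\big)\le12M\sqrt T\log(T/\delta).$$
Now add (2). □

**Remark.** Suppose the base algorithm is randomized and its regret bound holds only in expectation. The blocks are not random, so (2) holds in expectation. The comparisons between the player and the holders remain valid conditioned on the experts' coins. This gives the same bounds for the expected regret on each fixed interval. For Algorithm 2, use $\mathbb E[D]\le\eta^{-1}\ln\mathbb E[e^{\eta D}]\le10M\sqrt T\log T$.

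## References

[ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32(1):48–77, 2002.

[AKCV16] D. Adamskiy, W. M. Koolen, A. Chernov, and V. Vovk. A closer look at adaptive regret. *J. Mach. Learn. Res.*, 17(23):1–21, 2016.

[CO96] T. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Trans. Inform. Theory*, 42(2):348–363, 1996.

[CV09] A. Chernov and V. Vovk. Prediction with expert evaluators' advice. In *ALT*, 2009.

[DGS15] A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. In *ICML*, 2015.

[FSSW97] Y. Freund, R. Schapire, Y. Singer, and M. Warmuth. Using and combining predictors that specialize. In *STOC*, 1997.

[GG21] K. Gokcesu and H. Gokcesu. Near-linear time algorithm with near-logarithmic regret per switch for mixable/exp-concave losses. arXiv:2109.13786, 2021.

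[GLL12] A. György, T. Linder, and G. Lugosi. Efficient tracking of large classes of experts. *IEEE Trans. Inform. Theory*, 58(11), 2012. arXiv:1110.2755.

[Haz19] E. Hazan. *Introduction to Online Convex Optimization.* arXiv:1909.05207.

[HS07] E. Hazan and C. Seshadhri. Adaptive algorithms for online optimization. *Electronic Colloquium on Computational Complexity*, Report 88, Revision 1, 2007.

[KV05] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 71(3):291–307, 2005.

[Neu15] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NIPS*, 2015.

[WK97] F. Willems and M. Krom. Live-and-die coding for binary piecewise i.i.d. sources. In *ISIT*, page 68, 1997.

[WZZ26] Y.-H. Wang, P. Zhao, and Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.

[ZYJZ18] L. Zhang, T. Yang, R. Jin, and Z.-H. Zhou. Dynamic regret of strongly adaptive methods. In *ICML*, 2018. arXiv:1701.07570.
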